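# Mediated Uncoupled Learning and Validation without Conditional Independence: When One Predictor Is Minimax for All Bregman Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

*Mediated uncoupled learning* (MU-learning) seeks a predictor of $Y$ from $X$ when the data are separate samples of $(X,U)$ and $(U,Y)$. Its consistency theory rests on a conditional independence assumption that such data cannot test. We drop the assumption, judge a predictor by its worst risk over all joint laws with the two given marginals, and determine when one predictor can serve every Bregman divergence.

For bounded scalar $Y$, one predictor is exactly minimax for all of them. With three non-collinear label values, no constant approximation factor is possible in general. Nevertheless, in classification with known marginals and any finite number of classes, one predictor is within a factor 49 of minimax for all divergences that apply a common convex function to each class probability. These include the cross-entropy and the squared loss.

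For bounded scalar $Y$ and bounded divergences, we also give a randomized learner that competes, for all losses at once, with the best risk bound available from given model classes. For well-specified classes, a deterministic variant attains the minimax rate in terms of VC dimension and number of teachers. Our bounds are exact for optimal teachers. When $U$ has no atoms, no distribution-free validation method can improve on these exact bounds, even if conditional independence holds.

## 1 INTRODUCTION

Joint observations of an input $X$ and an output $Y$ are sometimes unavailable although each can be observed together with a third variable $U$. For example, images may come with captions, and other captions with sentiment labels. Yamane et al. (2021) formalized this as MU-learning. Yamane et al. (2023) extended it to Bregman divergences and proposed an interval for the test loss that needs no $(X,Y)$-data.

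Bregman divergences are attractive because they share one optimal predictor, $\mathbf E[Y\mid X]$ (Banerjee et al., 2005). MU-data identify this predictor under the condition

$$\mathbf E[Y\mid X,U]=\mathbf E[Y\mid U].\tag{1}$$

Condition (1) fails if an image shows something about the label that its caption omits. The failure cannot be detected, because every pair of compatible marginals comes from some law satisfying (1). Yamane et al. (2023) sought tight risk bounds that remain valid in this case, and they left the relaxation of their assumptions as future work.

Without (1), the tightest valid bound is the worst risk over the joint laws compatible with the data. Each loss then defines its own game against nature, and these games need not have a common solution. This paper determines when they do, and how to learn the solution for scalar outputs.

**Our contributions:**

(i) For bounded labels, a predictor that is minimax for all Bregman divergences is guaranteed to exist if and only if the labels lie on a line. Otherwise no constant factor can be guaranteed (Theorems 5.1 and 5.2).

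(ii) For classification with known marginals, we construct one predictor within a factor 49 of minimax for all symmetric separable divergences, independently of the number of classes (Theorem 5.3).

(iii) For $Y\in[0,1]$, we give a loss-independent randomized learner with an oracle inequality that needs no distributional assumption. We also determine the minimax rate for well-specified classes with VC level sets and finitely many teachers (Theorems 5.4 and 5.5).

(iv) For $Y\in[0,1]$ and bounded losses, we give validation intervals whose limits are exact for optimal teachers. If $U$ has no atoms, assuming (1) does not permit shorter distribution-free intervals (Theorem 5.6).

## 2 PROBLEM SETUP

Let $X$ and $U$ take values in Polish spaces $\mathcal X$ and $\mathcal U$, and $Y$ in a compact set $\mathcal Y\subset\mathbb R^k$. We observe $n$ i.i.d. draws from $\mu=P_{X,U}$ and, independently, $n'$ from $\nu=P_{U,Y}$. Put $N=\min\{n,n'\}$.

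A *coupling* is a law of $(X,U,Y)$ with marginals $\mu$ and $\nu$. Let $\Pi$ be the set of couplings, and write $f_\pi(x)=\mathbf E_\pi[Y\mid X=x]$. Expectations without a subscript depend only on the marginals.

**Definition 2.1 (Worst-case risk).** For a differentiable, strictly convex $\phi$, let $\ell_\phi(y,z)=\phi(y)-\phi(z)-\langle y-z,\nabla\phi(z)\rangle$ and

$$\overline R_\phi(f)=\sup_{\pi\in\Pi}\mathbf E_\pi\,\ell_\phi(Y,f(X)),\qquad V_\phi=\inf_f\overline R_\phi(f).$$

The infimum is over all measurable predictors, and $f$ is *minimax* if it attains $V_\phi$. For a randomized predictor, the expectation also covers its independent randomness.

For $y,z\in[0,1]$ and a $\sigma$-finite measure $\lambda$ on $(0,1)$, define

$$\ell_t(y,z)=(y-t)_+-(y-t)\mathbf 1\{z>t\}\ \ge0,\qquad \ell_\lambda=\int\ell_t\,\lambda(dt).$$

Every scalar $\ell_\phi$ equals $\ell_\lambda$ with $\lambda=d\phi'$ (Ehm et al., 2016). Indeed, on $[0,1]$ the function $\phi(y)$ differs from $\int(y-t)_+\lambda(dt)$ by an affine function. The choice $\lambda=dt$ gives $(y-z)^2/2$, and $\lambda=dt/(t(1-t))$ gives the binary cross-entropy.

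We use $\overline R_t,V_t,\overline R_\lambda,V_\lambda$ as in Definition 2.1, and $|\lambda|$ for the total mass. Conditioning on $X$ shows that $f_\pi$ minimizes every $\ell_t$-risk under $\pi$.

In classification, $Y$ is a one-hot vector, which we identify with its class. The *symmetric separable* divergences are $\sum_{j=1}^k\ell_\lambda(y_j,z_j)$. They include the squared loss ($\lambda=dt$) and the cross-entropy ($\lambda=dt/t$).

## 3 EXISTING METHODS

### 3.1 Two-step Methods

2Step-RR and 2Step-BregMU (Yamane et al., 2021, 2023) fit a *teacher* $h(U)$ to $Y$ and then fit $f(X)$ to the teacher. They estimate $\mathbf E[\mathbf E[Y\mid U]\mid X]$, which is the right target under (1). Its worst-case risk can exceed $V_\phi$ by an arbitrarily large factor, even for binary labels (Section 6).

### 3.2 Joint Methods

Joint-BregMU (Yamane et al., 2023) uses the bounds

$$\mathbf E\,\ell_\phi(Y,h(U))+\mathbf E\,\ell_\phi(h(U),f(X))\pm\|Y-h(U)\|_{L^2}\,\|\nabla\phi(h(U))-\nabla\phi(f(X))\|_{L^2}.\tag{2}$$

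It minimizes the upper bound and validates with both. The bounds hold for every coupling, but they can be loose even when $\Pi$ has one element.

### 3.3 Worst-case and Loss-independent Prediction

Bounds over $\Pi$ are classical (Rüschendorf, 1991; Cross and Manski, 2002). Ji et al. (2023) estimate such bounds through learned dual variables. Awasthi et al. (2022) and Fan et al. (2023) minimize a worst-case risk over combined datasets for one fixed loss. Grünwald and Dawid (2004) relate minimax prediction to maximizing an entropy that depends on the loss.

The closest antecedents of Theorem 5.1 are the least favorable pairs of Huber and Strassen (1973) and the most balanced point of a submodular base polytope (Fujishige, 1980; Dutta and Ray, 1989). On finite spaces that theorem can be derived from the latter theory. We give a direct proof for general spaces.

Van Ommen et al. (2016) obtain exact loss independence for special updating games. They also show that the logarithmic and squared losses can disagree when there are more than two outcomes. Theorems 5.2 and 5.3 quantify what survives in MU-learning once exact agreement fails.

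Omniprediction (Gopalan et al., 2022; Okoroafor et al., 2025; Gibbs and Tibshirani, 2025; Noarov and Roth, 2026) learns one predictor for many losses from joint $(X,Y)$-data. We borrow from Gibbs and Tibshirani the plan of fitting one model per threshold and combining the models by exponential weights. Their updates evaluate losses on $(X,Y)$-pairs, which we do not have.

## 4 PROPOSED METHODS

### 4.1 Exact Bounds on the Oracle Risk

Let $Y\in[0,1]$. For $A\subseteq\mathcal X$, a teacher $h:\mathcal U\to[0,1]$ and $s\in\{-1,+1\}$, define

$$B_t(A,h,s)=\mathbf E\big[(t-h(U))\mathbf 1_A(X)\big]+\mathbf E\big[(Y-t)_++s\,\big(s(h(U)-Y)\big)_+\big].$$

Each expectation involves only one of the two datasets. The next lemma is a dual form of the conditional Fréchet–Hoeffding bounds.

**Lemma 4.1.** *Let $f:\mathcal X\to[0,1]$. For all $t$, $h$ and $\pi\in\Pi$,*

$$B_t(\{f>t\},h,-1)\le\mathbf E_\pi\ell_t(Y,f(X))\le B_t(\{f>t\},h,+1).$$

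*For each $s$, there are teachers $h^s_t$ and a single coupling $\pi^s$ that make the corresponding bound an equality for all $t$. In particular,*

$$\overline R_\lambda(f)=\int\min_hB_t(\{f>t\},h,+1)\,\lambda(dt).$$

Thus one teacher per threshold removes all the slack in (2). The optimal teachers are conditional quantiles of $Y$ given $U$. The proof is in Appendix A.

### 4.2 Loss-independent Targets

**Scalar outputs.** Let $\pi^\circ$ minimize $\mathbf E f_\pi(X)^2$ over $\Pi$, and put $f^\circ=f_{\pi^\circ}$.

**Classification.** We combine two couplings.

1. Let $\pi_1$ maximize $\mathbf E\sum_j\sqrt{f_{\pi,j}(X)}$. Let $j^*(x)$ be the first class that maximizes $f_{\pi_1,j}(x)$.
2. Let $\pi_2$ maximize $\mathbf E\sqrt{1-f_{\pi,j^*(X)}(X)}$.
3. Put $q^\circ=(f_{\pi_1}+f_{\pi_2})/2$.

The first coupling protects against probabilities that are too close to zero, and the second against probabilities too close to one. All these optima exist by Lemma A.1. On finite spaces they are solutions of convex programs.

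### 4.3 MU-Learning by Sorting (Sort-BregMU)

Let $Y\in[0,1]$. Fix a class $\mathcal F$ of predictors and a class $\mathcal H$ of teachers, all with values in $[0,1]$. Let $\mathcal A=\{\{f>t\}:f\in\mathcal F,\ 0<t<1\}$.

Minimizing $B_t$ separately for each $t$ gives sets that need not be nested, so they need not be the level sets of any predictor. We repair this by monotone rearrangement, as Chernozhukov et al. (2010) do for quantile curves. Here the teachers are rearranged as well, and the weights of the thresholds are learned.

For a positive probability vector $w\in\mathbb R^m$ and $\omega\in(0,1)$, define $\mathrm{Sort}_{w,\omega}(v)$ for $v\in\mathbb R^m$ as follows. Cut $(0,1)$ into consecutive intervals of lengths $w_1,\dots,w_m$ and regard $v$ as a step function on them. The $i$-th output is the value of its nonincreasing rearrangement at $w_1+\dots+w_{i-1}+\omega w_i$.

**Algorithm 1: Sort-BregMU.** Assume $n,n'$ are even. Set $m=\lceil\sqrt N\rceil$, $t_i=(i-\frac12)/m$, $T=N/2$ and $\eta=\sqrt{\log m/(2T)}$.

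1. Let $\widehat B_t$ be the empirical version of $B_t(\cdot,\cdot,+1)$ on the first halves of the two samples. For $i\le m$, let $(A_i,h_i)$ minimize $\widehat B_{t_i}$ over $\mathcal A\times\mathcal H$.
2. Let $w^1$ be uniform. For $r=1,\dots,T$:
   - Apply $\mathrm{Sort}_{w^r,\omega}$ pointwise to $(\mathbf 1_{A_i}(x))_i$ and to $(h_i(u))_i$. This defines sets $A_i^{r,\omega}$ and teachers $h_i^{r,\omega}$.
   - Let $\widehat B^r_t$ use only the $r$-th observation of each second half, and put
$$g^r_i=\int_0^1\widehat B^r_{t_i}(A_i^{r,\omega},h_i^{r,\omega})\,d\omega-\widehat B^r_{t_i}(A_i,h_i).$$
   - Set $w_i^{r+1}\propto w_i^r\exp(\eta g_i^r)$.
3. Draw $r$ and $\omega$ uniformly, and return $\widehat f=\frac1m\sum_i\mathbf 1_{A_i^{r,\omega}}$.

The algorithm takes no loss as input. For well-specified classes we also consider the deterministic rule

$$\widetilde f\in\operatorname*{arg\,min}_{f\in\mathcal F}\ \sup_t\Big[\inf_{h\in\mathcal H}\widehat B_t(\{f>t\},h)-\inf_{A\in\mathcal A,\,h\in\mathcal H}\widehat B_t(A,h)\Big].\tag{3}$$

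We assume the usual measurability of suprema. Empirical minimizations may be solved to within $N^{-1/2}$, which changes only constants.

### 4.4 Performance Validation

Fix a predictor $f$, teachers $h_t^{\pm1}$ and a finite $\lambda$. Let $\widetilde B^s$ be the empirical version of $\int B_t(\{f>t\},h^s_t,s)\lambda(dt)$ on held-out samples, each of size at least $\widetilde N$. We report

$$\widetilde I=[\widetilde B^{-1}-\varepsilon,\ \widetilde B^{+1}+\varepsilon],\qquad\varepsilon=3|\lambda|\sqrt{\log(4/\delta)/(2\widetilde N)}.$$

## 5 THEORETICAL ANALYSIS

Below, $c$ and $C$ denote positive absolute constants.

### 5.1 Analysis for All Bregman Divergences

**Theorem 5.1 (A common saddle point).** *Let $Y\in[0,1]$. For every $\lambda$, every $\pi\in\Pi$ and every predictor $f$,*

$$\mathbf E_\pi\ell_\lambda(Y,f^\circ(X))\le\mathbf E_{\pi^\circ}\ell_\lambda(Y,f^\circ(X))\le\mathbf E_{\pi^\circ}\ell_\lambda(Y,f(X)).$$

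*Hence $\overline R_\lambda(f^\circ)=V_\lambda=\int V_t\,\lambda(dt)$. For every $\phi$ as in Definition 2.1, $f^\circ$ is the almost surely unique minimax predictor, and $V_\phi=\mathbf E\phi(Y)-\mathbf E\phi(f^\circ(X))$.*

When $U=X$, this is the optimality of the conditional expectation. That property holds in every dimension, but its worst-case version does not.

**Theorem 5.2 (No constant factor beyond a line).** *If $\mathcal Y$ lies on a line, then for all marginals some predictor is minimax for every Bregman divergence. Otherwise, for every $\Gamma<\infty$, there are finitely supported marginals and finitely many smooth, strictly convex $\phi$ such that every predictor, even a randomized one, has $\overline R_\phi>\Gamma V_\phi$ for one of them.*

Both proofs are in Appendix B.

### 5.2 Analysis for Multi-class Classification

**Theorem 5.3 (A factor independent of the number of classes).** *For every $k$, all marginals with one-hot $Y\in\mathbb R^k$, and every symmetric separable divergence, the worst-case risk of $q^\circ$ is at most $49$ times the minimax value.*

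The loss may be unbounded, and the class probabilities need not be bounded away from zero.

The proof, in Appendix C, has two steps. An exchange argument shows that a coupling which maximizes the mean of a nonnegative function also nearly maximizes all its tail probabilities. Applied to the gradients of the two square-root objectives, this bounds the probability, under any coupling, that the true class receives a small predicted probability.

### 5.3 Analysis for Sort-BregMU

Define

$$b(t)=\inf_{A\in\mathcal A,\,h\in\mathcal H}B_t(A,h,+1),\qquad\mathfrak C=\mathfrak R_{n/2}(\mathcal A)+\mathfrak R_{N/2}(\mathcal H),$$

where $\mathfrak R$ is the expected Rademacher complexity. The integral $\int b\,d\lambda$ is at most the best bound that Lemma 4.1 gives for any $f\in\mathcal F$ and teachers in $\mathcal H$, even if they are chosen with knowledge of $\lambda$.

We call the classes *well specified* if $f^\circ\in\mathcal F$ and $\inf_{h\in\mathcal H}B_t(\{f^\circ>t\},h,+1)=V_t$ for all $t$.

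**Theorem 5.4 (Learning for all losses at once).** *Let $Y\in[0,1]$.*

*(a) With probability at least $1-\delta$ over the data, simultaneously for all finite $\lambda$,*

$$\mathbf E_{r,\omega}\overline R_\lambda(\widehat f)\le\int b\,d\lambda+|\lambda|\varepsilon_N,\qquad\varepsilon_N=C\Big(\mathfrak C+\sqrt{\log(N/\delta)/N}\Big).$$

*On the same event, $\widehat f$ clipped to $[1/N,1-1/N]$ satisfies this bound for the binary cross-entropy, with $2\varepsilon_N\log N+4/N$ in place of $|\lambda|\varepsilon_N$.*

*(b) There are classes depending only on $\mathcal X$, $\mathcal U$ and $N$ such that, for all marginals,*

$$\sup_{|\lambda|\le1}\big(\mathbf E_{r,\omega}\overline R_\lambda(\widehat f)-V_\lambda\big)\to0\quad\text{in probability as }N\to\infty.$$

*(c) For well-specified classes, rule (3) satisfies*

$$\mathbf E\sup_{|\lambda|\le1}\big(\overline R_\lambda(\widetilde f)-V_\lambda\big)\le C(\mathfrak C+N^{-1/2}).$$

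**Theorem 5.5 (Minimax rate).** *Let $d\ge4$ and $M\ge2$. Consider well-specified problems in which $\mathcal A$ has VC dimension at most $d$ and $|\mathcal H|\le M+2$. In the worst case over such classes, their marginals, and $|\lambda|\le1$, the smallest achievable expected excess $\overline R_\lambda-V_\lambda$ is, up to absolute constants,*

$$\min\Big\{1,\ \sqrt{\frac dn}+\sqrt{\frac{\log M}{\min\{n,n'\}}}\Big\}.$$

*The second term is necessary already for the squared loss, binary $Y$ and three input values.*

Strong convexity of the loss therefore does not yield a faster rate in $N$. Moreover, enlarging only the larger dataset cannot remove the cost of the teacher class. The proofs are in Appendices D and E.

### 5.4 Analysis of the Interval Estimates

**Theorem 5.6 (Validity and optimality).** *Let $Y\in[0,1]$ and $|\lambda|<\infty$.*

*(a) With probability at least $1-\delta$, $\widetilde I$ contains $\mathbf E_\pi\ell_\lambda(Y,f(X))$ for all $\pi\in\Pi$. With the teachers of Lemma 4.1, its endpoints converge in probability to the smallest and largest of these risks as $\widetilde N\to\infty$.*

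*(b) Suppose a procedure maps MU-data to a predictor and a closed interval. Suppose the interval covers the predictor's risk with probability at least $1-\delta$ under every law satisfying (1). If $U$ has no atoms, then the same coverage holds under every $\pi\in\Pi$.*

In (b), taking $\pi=\pi^\circ$ shows that the upper endpoint is at least $V_\lambda$ with probability at least $1-\delta$. For a fixed predictor $f$, taking $\pi=\pi^{+1}$ gives the same statement with $\overline R_\lambda(f)$. The proof is in Appendix F.

### 5.5 Discussion of the Assumptions

None of our upper bounds uses (1). If (1) is true, the two-step target may have a smaller actual risk than $f^\circ$. For atomless $U$, Theorem 5.6 shows that certifying a risk below $V_\lambda$ requires further assumptions.

Theorem 5.3 concerns known marginals, and we give no multi-class sample complexity. Theorem 5.4(a) averages over the final draw of $(r,\omega)$. Its benchmark exceeds $V_\lambda$ by the approximation error $\int(b(t)-V_t)\lambda(dt)$.

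## 6 EXAMPLES

The following computations use the population marginals.

### 6.1 The Two-step Target Can Be Far from Minimax

Let $U$ be uniform on $\{u_0,u_1\}$, and let $X$ and $Y$ be binary. Given $u_0$, each of $X$ and $Y$ equals 1 with a small probability $\epsilon$. Given $u_1$, let $X=1$ and $Y=0$. Let $\lambda$ be the uniform probability measure on $[\epsilon^2,2\epsilon^2]$ plus $\epsilon^2dt$.

The two-step target at $X=1$ is $\epsilon^2/(1+\epsilon)<\epsilon^2$. The coupling with $X=Y$ given $u_0$ makes its risk at least $\epsilon(1-2\epsilon^2)/2$. The constant prediction 1 shows that $V_\lambda\le3\epsilon^2$. The ratio diverges as $\epsilon\to0$.

### 6.2 The Joint Bound Can Be Loose

Let $U$ be as above. Given $u_0$, let $X=0$ and let $Y$ be a fair bit. Given $u_1$, let $Y=0$ and let $X$ be a fair bit. There is only one coupling, so the optimal bounds in Lemma 4.1 coincide. For the squared loss and $f(x)=x$, both norms in (2) are at least $1/\sqrt8$. That interval therefore has width at least $1/4$ for every teacher.

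For this loss, Joint-BregMU minimizes $\|Y-h(U)\|_{L^2}+\|h(U)-f(X)\|_{L^2}$. For a given $a=h(u_0)-h(u_1)$, the minimum is

$$\sqrt{1/8+(1/2-a)^2/4}+|a|/\sqrt6,$$

which is smallest at $a=0$. The method returns the constant $1/4$, whereas $f^\circ(0)=1/3$ and $f^\circ(1)=0$.

### 6.3 The Factor in Theorem 5.3 Cannot Be One

Let $u_0$ carry masses $1/2$ and $1/4$ on inputs 1 and 2, and the same masses on classes 1 and 2. Let $u_1$ carry mass $1/4$ on input 2 and class 3. Couplings are indexed by $a=\pi(X=1,Y=1)\in[1/4,1/2]$, and

$$f_\pi(1)=(2a,\,1-2a,\,0),\qquad f_\pi(2)=(1-2a,\,2a-\tfrac12,\,\tfrac12).$$

At $a=1/3$, this predictor has the same cross-entropy risk under all couplings. At $a=5/16$, the same holds for the squared loss. Each is therefore the unique minimax predictor for its loss, and the two differ.

## 7 CONCLUSION

For bounded scalar outputs, MU-learning keeps a loss-independent target when conditional independence is dropped. Its worst-case risk can be approached from MU-data, at the minimax rate for the well-specified classes of Theorem 5.5, and can be validated without joint samples. In multi-class problems, a constant-factor version holds for symmetric separable divergences and fails for the full Bregman family. The best constant in Theorem 5.3 and the sample complexity of attaining it remain open.

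## References

Awasthi, P., Jung, C., and Morgenstern, J. (2022). Distributionally robust data join. arXiv:2202.05797.

Banerjee, A., Guo, X., and Wang, H. (2005). On the optimality of conditional expectation as a Bregman predictor. *IEEE Transactions on Information Theory*, 51(7).

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, 14(2).

Chernozhukov, V., Fernández-Val, I., and Galichon, A. (2010). Quantile and probability curves without crossing. *Econometrica*, 78(3).

Cross, P. J. and Manski, C. F. (2002). Regressions, short and long. *Econometrica*, 70(1).

Devroye, L., Györfi, L., and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

Dutta, B. and Ray, D. (1989). A concept of egalitarianism under participation constraints. *Econometrica*, 57(3).

Ehm, W., Gneiting, T., Jordan, A., and Krüger, F. (2016). Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast rankings. *Journal of the Royal Statistical Society B*, 78(3).

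Fan, Y., Park, H., and Xu, G. (2023). Quantifying distributional model risk in marginal problems via optimal transport. arXiv:2307.00779.

Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5(2).

Gibbs, I. and Tibshirani, R. J. (2025). Sample-efficient omniprediction for proper losses. arXiv:2510.12769.

Gopalan, P., Kalai, A. T., Reingold, O., Sharan, V., and Wieder, U. (2022). Omnipredictors. In *ITCS*.

Grünwald, P. D. and Dawid, A. P. (2004). Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics*, 32(4).

Huber, P. J. and Strassen, V. (1973). Minimax tests and the Neyman–Pearson lemma for capacities. *Annals of Statistics*, 1(2).

Ji, W., Lei, L., and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

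Noarov, G. and Roth, A. (2026). Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557.

Okoroafor, P., Kleinberg, R., and Kim, M. P. (2025). Near-optimal algorithms for omniprediction. arXiv:2501.17205.

Rüschendorf, L. (1991). Bounds for distributions with multivariate marginals. In *Stochastic Orders and Decision under Risk*. IMS.

van Ommen, T., Koolen, W. M., Feenstra, T. E., and Grünwald, P. D. (2016). Robust probability updating. *International Journal of Approximate Reasoning*, 74.

Yamane, I., Chevaleyre, Y., Ishida, T., and Yger, F. (2023). Mediated uncoupled learning and validation with Bregman divergences: loss family with maximal generality. In *AISTATS*.

Yamane, I., Honda, J., Yger, F., and Sugiyama, M. (2021). Mediated uncoupled learning: learning functions without direct input-output correspondences. In *ICML*.

## A Properties of Couplings

**Lemma A.1.** *(a) If $\Phi$ is continuous and concave on the convex hull of $\mathcal Y$, then $\mathbf E\Phi(f_\pi(X))$ attains its maximum on $\Pi$.*

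*(b) If a nonnegative measure $\tau$ has marginals $\tau_{XU}\le\mu$ and $\tau_{UY}\le\nu$, then $\tau\le\pi$ for some $\pi\in\Pi$.*

*Proof.* (a) The set $\Pi$ is tight and closed, hence weakly compact. For bounded continuous $g$, the map $\pi\mapsto\mathbf E\langle f_\pi(X),g(X)\rangle=\mathbf E_\pi\langle Y,g(X)\rangle$ is continuous. Such $g$ are dense in $L^2(P_X)$, and the $f_\pi$ are uniformly bounded. So $\pi\mapsto f_\pi$ is continuous into $L^2$ with its weak topology. The functional $f\mapsto\mathbf E\Phi(f(X))$ is concave and norm continuous, hence weakly upper semicontinuous.

(b) The measures $\mu-\tau_{XU}$ and $\nu-\tau_{UY}$ have the same $U$-marginal. Couple them independently given $U$, and add the result to $\tau$. ∎

**Proof of Lemma 4.1.** With $A=\{f>t\}$,

$$\ell_t(Y,f(X))=(Y-t)_++(t-h(U))\mathbf 1_A(X)+(h(U)-Y)\mathbf 1_A(X).$$

The last term lies between $-(Y-h(U))_+$ and $(h(U)-Y)_+$, which gives both bounds. The upper bound is an equality if

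$$Y\le h(U)\ \text{ on }\{X\in A\},\qquad Y\ge h(U)\ \text{ on }\{X\notin A\}.\tag{4}$$

The lower bound is an equality if the reversed inequalities hold.

Let $Q_u(a)=\inf\{y\in[0,1]:\nu(Y\le y\mid u)\ge a\}$ and $a_t(u)=\mu(f(X)>t\mid u)$. Draw $(X,U)\sim\mu$ and an independent uniform variable $\zeta$. Put

$$\xi=\mu(f>z\mid U)+\zeta\,\mu(f=z\mid U),\quad\text{evaluated at }z=f(X).$$

Given $U$, this randomized rank is uniform. For every $t$, we have $\xi\le a_t(U)$ when $f(X)>t$, and $\xi\ge a_t(U)$ otherwise.

Thus $Y=Q_U(\xi)$ defines a coupling $\pi^{+1}$ that satisfies (4) for all $t$, with $h^{+1}_t(u)=Q_u(a_t(u))$. For $s=-1$, use $Y=Q_U(1-\xi)$ and $h_t^{-1}(u)=Q_u(1-a_t(u))$. Integration in $t$ gives the last claim. ∎

## B Proofs of Theorems 5.1 and 5.2

**Proof of Theorem 5.1.** The set $\{f_\pi:\pi\in\Pi\}$ is convex, and $f^\circ$ is its element of least norm. Hence, for all $\pi$,

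$$\mathbf E_\pi[Yf^\circ(X)]=\mathbf E[f_\pi f^\circ]\ge\mathbf E[(f^\circ)^2]=\mathbf E_{\pi^\circ}[Yf^\circ(X)].$$

So $\pi^\circ$ maximizes the squared-loss risk of $f^\circ$.

Let $\pi^{+1}$ be the coupling of Lemma 4.1 for $f^\circ$, and put

$$D(t)=\mathbf E_{\pi^{+1}}\ell_t(Y,f^\circ(X))-\mathbf E_{\pi^\circ}\ell_t(Y,f^\circ(X)).$$

The function $D$ is nonnegative by Lemma 4.1 and right-continuous by dominated convergence. Since $\int_0^1\ell_t\,dt$ is the squared loss, $\int_0^1D\le0$. Therefore $D\equiv0$.

Thus $\pi^\circ$ is a worst coupling for $f^\circ$ at every threshold. Integration gives the first inequality of the theorem. The second holds because $f^\circ=f_{\pi^\circ}$. The remaining claims follow from

$$\mathbf E_{\pi^\circ}\ell_\phi(Y,f(X))=\mathbf E\phi(Y)-\mathbf E\phi(f^\circ(X))+\mathbf E\ell_\phi(f^\circ(X),f(X)).\tag{5}$$

∎

**Proof of Theorem 5.2.** Suppose $\mathcal Y$ lies on a line, and parametrize a segment containing it by $[0,1]$. Every Bregman divergence restricts to a scalar one on this segment, so the first inequality of Theorem 5.1 holds. Identity (5) is valid in $\mathbb R^k$ and gives the second for all predictors.

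For the converse, suppose first that the labels are $e_1,e_2,e_3\in\mathbb R^3$. Fix an integer $w\ge1$, and put $\kappa=w^2$ and $K=3\kappa+1$. We use unnormalized masses, which does not affect ratios of risks.

*The marginals.* Let $\mathcal X=\{1,\dots,\kappa\}$.

- For each $x$, the mediator value $u_x$ forces $X=x$. It carries mass $K^x$ of class 2 and mass $K^{\kappa+1-x}$ of class 3.
- One further value $u_0$ carries mass 1 on every input. It carries mass 1 of class 1 and mass $\kappa-1$ of class 2.

A coupling is then specified by an arbitrary probability vector $(\theta_x)$. The class masses at $x$ are $\theta_x$, $K^x+1-\theta_x\in[K^x,2K^x]$, and $K^{\kappa+1-x}$.

*The losses.* For $i\le\kappa$ and $\eta>0$, let $c^i=(w,K^{-i},K^{i-\kappa-1})$ and

$$\phi_i(z)=\eta\log\sum_{j=1}^3e^{-c^i_jz_j/\eta}+\eta\|z\|^2,\qquad\phi_0=\sum_{i=1}^\kappa\phi_i.$$

Let $\sigma^i(z)$ be the probability vector proportional to $(e^{-c_j^iz_j/\eta})_j$. With $\mathrm{Ent}$ denoting Shannon entropy, direct calculation gives

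$$\ell_{\phi_i}(e_y,z)=c^i_y\sigma^i_y(z)+\eta\|e_y-z\|^2+\eta\big[\log(2+e^{-c^i_y/\eta})-\mathrm{Ent}(\sigma^i(z))\big].\tag{6}$$

The bracket is at most $\log3$ in absolute value. Say that $z$ *selects* $j$ for loss $i$ if $j$ uniquely minimizes $c_j^iz_j$. In that case the loss tends to $c^i_j\mathbf 1\{y=j\}$ as $\eta\to0$. All $o(1)$ terms below refer to this limit.

*Upper bounds on the minimax values.* For loss $i\ge1$, predict $(\frac12,0,\frac12)$ at $x\le i$ and $(\frac12,\frac12,0)$ at $x>i$. These predictions select classes 2 and 3, respectively. Hence

$$V_{\phi_i}\le\sum_{x\le i}2K^{x-i}+\sum_{x>i}K^{i-x}+o(1)\le3+o(1).$$

For $\phi_0$, predict at $x$ the probability vector proportional to $(1/(2w),K^x,K^{\kappa+1-x})$. Then $(c_j^iz_j)_j$ is proportional to $(\frac12,K^{x-i},K^{i-x})$. It selects class 1 for $i=x$, class 2 for $i>x$, and class 3 for $i<x$. Since $\sum_x\theta_x=1$,

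$$V_{\phi_0}\le w+\frac{3\kappa}{K-1}+o(1)=w+1+o(1).$$

*Lower bound for any predictor.* Let $a_i=\mathbf E\,\sigma_1^i(f(i))$, where the expectation is over the randomness of $f$. By (6), the coupling with $\theta_i=1$ gives

$$\overline R_{\phi_i}(f)\ge wa_i-o(1).$$

For $\phi_0$, keep only loss $i$ at input $i$, and only classes 2 and 3. This gives

$$\overline R_{\phi_0}(f)\ge\sum_i(1-a_i)-o(1).$$

Both error terms are uniform in $f$, because the quadratic term in (6) is nonnegative.

If some $a_i\ge1/2$, then $\overline R_{\phi_i}(f)\ge w/2-o(1)$. Otherwise $\overline R_{\phi_0}(f)\ge w^2/2-o(1)$. Taking $w>6\Gamma$ and then $\eta$ small proves the claim.

For three arbitrary non-collinear labels, take an affine map to $\mathbb R^3$ that sends them to $e_1,e_2,e_3$. Compose the first term of each $\phi_i$ with this map, and keep the term $\eta\|z\|^2$ on $\mathbb R^k$. The argument is unchanged. ∎

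## C Proof of Theorem 5.3

The following exchange argument is a weighted analogue of the fact that a maximal matching has at least half the maximum size.

**Lemma C.1.** *Let $W(x,u,y)\in[0,\infty]$ be measurable. Suppose $\pi_*$ maximizes $\mathbf E_\pi W$ over $\Pi$ and the maximum is finite. Then, for all $\pi\in\Pi$ and $s>0$,*

$$\pi(W\ge2s)\le2\,\pi_*(W\ge s).$$

*Proof.* It suffices to prove $\pi(W>2s)\le2\pi_*(W>s)$ and then take limits from below in $s$.

Let $\rho$ be the restriction of $\pi_*$ to $\{W\le s\}$. Write $\rho_{XU}=\alpha\mu$ and $\rho_{UY}=\beta\nu$, with densities $\alpha(x,u),\beta(u,y)\in[0,1]$. Both $1-\alpha$ and $1-\beta$ have mean $\pi_*(W>s)$. Define

$$\sigma=(\alpha+\beta-1)_+\mathbf 1\{W>2s\}\,\pi.$$

Its mass satisfies $|\sigma|\ge\pi(W>2s)-2\pi_*(W>s)$. We show that $|\sigma|=0$.

Since $(\alpha+\beta-1)_+\le\min\{\alpha,\beta\}$, we can write $\sigma_{XU}=\alpha'\rho_{XU}$ and $\sigma_{UY}=\beta'\rho_{UY}$ with $\alpha',\beta'\in[0,1]$. The measure

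$$\tau=\pi_*+\tfrac12\sigma-\tfrac12(\alpha'+\beta')\rho$$

is nonnegative, and its marginals are at most $\mu$ and $\nu$. It adds mass $|\sigma|/2$ where $W>2s$, and it removes mass $|\sigma|$ where $W\le s$.

If $|\sigma|>0$, then $\int W\,d\tau>\mathbf E_{\pi_*}W$. By Lemma A.1(b) and $W\ge0$, some coupling has a larger value than $\pi_*$. This is a contradiction. ∎

**Tail bounds for the two couplings.** Write $p=f_{\pi_1}$, $q=q^\circ$ and $r(x)=1-f_{\pi_2,j^*(x)}(x)$.

Fix $\pi\in\Pi$ and differentiate the first objective along $(1-\theta)\pi_1+\theta\pi$ at $\theta=0$. By concavity, the difference quotients are bounded below and increase as $\theta\downarrow0$. Monotone convergence and optimality give

$$\mathbf E\sum_j\frac{f_{\pi,j}}{\sqrt{p_j}}\le\mathbf E\sum_j\sqrt{p_j},$$

where $0/0=0$ and $a/0=\infty$ for $a>0$. Thus $\pi_1$ maximizes the mean of $p_Y(X)^{-1/2}$, and the maximum is finite.

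In the same way, $\pi_2$ maximizes the mean of $r(X)^{-1/2}\mathbf 1\{Y\ne j^*(X)\}$, which we set to zero when $Y=j^*(X)$. Lemma C.1 now gives, for all $a>0$,

$$\pi(p_Y(X)\le a)\le2\,\mathbf E\sum_jp_j\mathbf 1\{p_j\le4a\},\tag{7}$$

$$\pi\big(r(X)\le a,\ Y\ne j^*(X)\big)\le2\,\mathbf E\big[r\mathbf 1\{r\le4a\}\big].\tag{8}$$

**Reduction to one threshold.** The elementary separable loss of $q$ on class $y$ is

$$\mathbf 1\{q_y\le t\}+t\big(\#\{j:q_j>t\}-1\big).$$

Let $\bar\pi=(\pi_1+\pi_2)/2$, so that $q=f_{\bar\pi}$. The elementary risk of $q$ under $\bar\pi$ is $H_t=\mathbf E\Psi_t(q(X))$, where

$$\Psi_t(q)=\sum_j\min\{(1-t)q_j,\ t(1-q_j)\}=1-t-\sum_j(q_j-t)_+.\tag{9}$$

Under $\pi$, the risk is $H_t+D_t$ with

$$D_t=\pi(q_Y(X)\le t)-\bar\pi(q_Y(X)\le t).$$

The integral $\int H_t\,\lambda(dt)$ is the Bayes risk under $\bar\pi$, so it is at most the minimax value. It therefore suffices to prove $D_t\le48H_t$ for all $t$.

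**The case $t\le1/24$.** Since $q\ge p/2$, inequality (7) gives

$$D_t\le2\,\mathbf E\sum_jp_j\mathbf 1\{p_j\le8t\}.$$

If $p_j\le8t\le1/3$, then $p_j/2\le q_j\le2/3$. The $j$-th summand of the first sum in (9) is then at least $\min\{23p_j/48,\ t/3\}\ge p_j/24$. Hence $D_t\le48H_t$.

**The case $t>1/24$.** Put $s=\min\{1-t,1/24\}$ and $e=1-\max_jq_j$. If no coordinate of $q$ exceeds $t$, then (9) equals $1-t$. If exactly one does, it equals $e$. If two or more do, it is at least $t$. Thus

$$\Psi_t(q)\ge\min\{e,s\}.\tag{10}$$

For $j\ne j^*$ we have $p_j\le1/2$, so $q_j\le3/4$. Also $1-q_{j^*}\ge r/2$. Consequently,

$$e\ge\min\{r/2,1/4\}.\tag{11}$$

We split $D_t$ into the contributions of $\{e(X)\ge s\}$ and $\{e(X)<s\}$.

Consider $\{e\ge s\}$. If $t\ge23/24$, then all coordinates of $q$ are at most $t$ on this event. The two probabilities in $D_t$ agree there, and the contribution is zero. Otherwise $s=1/24$, and (10) bounds the contribution by $P(e\ge s)\le24H_t$.

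On $\{e<s\}$, the largest coordinate of $q$ exceeds $\max\{t,23/24\}$, so it belongs to class $j^*$. There, $q_Y\le t$ implies $Y\ne j^*$, and $r\le2e<2s$. By (8), the contribution is at most $2\mathbf E[r\mathbf 1\{r\le8s\}]$. By (10) and (11), $r\le8s$ implies $\Psi_t(q)\ge r/8$. The contribution is therefore at most $16H_t$.

Hence $D_t\le40H_t$ in this case. ∎

## D Proof of Theorem 5.4

Write $B_t(A,h)=B_t(A,h,+1)$. This function is 1-Lipschitz in $t$, because its right derivative is $P(X\in A)-P(Y>t)$. The same is then true of $b$.

**Uniform deviation.** The term $(Y-t)_+$ does not depend on $(A,h)$ and cancels in every comparison. Let $\Delta$ be the supremum of $|\widehat B_t-B_t|$ over $t$, $\mathcal A$ and $\mathcal H$ after this term is removed.

The remaining integrands are $t\mathbf 1_A$, $h\mathbf 1_A=(h+\mathbf 1_A-1)_+$ and $(h-y)_+$. Apply symmetrization, contraction and McDiarmid's inequality to each. Expected Rademacher complexities are nonincreasing in the sample size, so with probability at least $1-\delta/2$,

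$$\Delta\le C\Big(\mathfrak C+\sqrt{\log(2/\delta)/N}\Big).\tag{12}$$

Empirical minimization gives $B_{t_i}(A_i,h_i)\le b(t_i)+2\Delta$.

**Sorting does not increase the weighted objective.** Fix round $r$, with observations $(x,u)$ and $(u',y')$. On the intervals of lengths $w_i^r$, let $\tau,a,v,v'$ be the step functions with values $t_i$, $\mathbf 1_{A_i}(x)$, $h_i(u)$ and $h_i(u')$. A star denotes nonincreasing rearrangement.

Since $\tau$ is nondecreasing, the Hardy–Littlewood rearrangement inequality and equimeasurability give

$$\int\tau a^*\le\int\tau a,\qquad\int v^*a^*\ge\int va,\qquad\int\big((v')^*-y'\big)_+=\int(v'-y')_+.$$

Together these say that $\sum_iw_i^rg_i^r\le0$.

**Proof of (a).** We have $|g_i^r|\le2$. Hoeffding's lemma gives $\sum_iw_i^re^{\eta g_i^r}\le e^{2\eta^2}$. Multiplying over the rounds yields, for every $i$,

$$\sum_{r=1}^Tg_i^r\le\frac{\log m}\eta+2\eta T=\sqrt{8T\log m}.$$

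The sorted sets and teachers of round $r$ are determined before its observations are used. The conditional mean of $g_i^r$ is therefore

$$\mathbf E_\omega B_{t_i}(A_i^{r,\omega},h_i^{r,\omega})-B_{t_i}(A_i,h_i).$$

By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta/2$, all $i$ satisfy

$$\mathbf E_{r,\omega}B_{t_i}(A_i^{r,\omega},h_i^{r,\omega})\le B_{t_i}(A_i,h_i)+6\sqrt{\log(2m/\delta)/T}.$$

The sorted sets decrease in $i$. Hence $\{\widehat f>t\}=A_i^{r,\omega}$ for $t\in[(i-1)/m,i/m)$. Lemma 4.1 holds for all teachers, including those outside $\mathcal H$. Combined with the Lipschitz bounds, it gives, for every $t$,

$$\mathbf E_{r,\omega}\overline R_t(\widehat f)\le b(t)+2\Delta+\frac1m+6\sqrt{\log(2m/\delta)/T}\le b(t)+\varepsilon_N.$$

Integration proves the claim for finite $\lambda$.

For the cross-entropy, clipping preserves the level sets for $t\in[1/N,1-1/N)$. This interval has $\lambda$-mass at most $2\log N$. Below it the elementary loss is at most $t$, and above it at most $1-t$. These two ranges contribute at most $4/N$.

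**Proof of (b).** Take increasing finite algebras that generate the Borel sets of $\mathcal X$ and $\mathcal U$. At stage $j$, use all predictors and teachers that are measurable for these algebras and take values in $2^{-j}\mathbb Z\cap[0,1]$. We have

$$|B_t(A,h)-B_t(A',h')|\le P(X\in A\triangle A')+2\,\mathbf E|h(U)-h'(U)|.$$

By this inequality and Lemma 4.1, the stage-$j$ benchmarks decrease to $V_t$. The convergence is uniform because they are 1-Lipschitz. Let $j$ grow slowly enough that the logarithms of the class sizes are $o(N)$. Then $\mathfrak C\to0$, and (a) applies with $\delta=1/N$.

**Proof of (c).** Here $b(t)=V_t$, and the criterion in (3) is at most $2\Delta$ at $f^\circ$. It is therefore at most $2\Delta$ at $\widetilde f$. Returning to population quantities costs another $2\Delta$, so $\overline R_t(\widetilde f)\le V_t+4\Delta$ for all $t$. Integrate in $t$, use $V_\lambda=\int V_t\,d\lambda$, and integrate the tail bound (12). ∎

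## E Proof of Theorem 5.5

The upper bound follows from Theorem 5.4(c) and the standard bounds $\mathfrak R_{n/2}(\mathcal A)\le C\sqrt{d/n}$ and $\mathfrak R_{N/2}(\mathcal H)\le C\sqrt{\log M/N}$. For the lower bound it suffices to treat the two terms separately.

**The teacher term.** Put $\gamma=\min\{1/4,\sqrt{\log M/(2N)}\}$. Let $\mathcal X=\{0,*,1\}$ and $\mathcal U=\{u_0,u_1\}\cup\{-1,1\}^M$. Define the marginals as follows.

- The value $u_0$ has probability $2/5$ and forces $X=Y=0$.
- The value $u_1$ has probability $2/5$ and forces $Y=1$. It carries mass $\gamma/5$ on $X=*$ and the rest on $X=1$.
- With probability $1/5$, $U=v$ is uniform on the cube. Given $v$, the inputs $0,*,1$ have probabilities $\frac12-\alpha(v)$, $\gamma$ and $\frac12-\gamma+\alpha(v)$. The label is 1 with probability $\frac12+\beta(v)$.

Under hypothesis 0, let $\alpha=\beta=0$. Under hypothesis $j\in\{1,\dots,M\}$, let $(\alpha,\beta)=(0,\gamma v_j)$ if $n'\le n$, and $(\alpha,\beta)=(\gamma v_j,0)$ otherwise. Only the sample of size $N$ depends on the hypothesis.

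Consider the coupling that, given $v$, assigns label 1 first to input 0, then to $*$, and then to 1. On the cube, input 1 never receives label 1. Input $*$ receives it exactly when $\alpha+\beta=\gamma$. The regression function of this coupling satisfies

$$f(0)\le\frac15,\qquad f(1)=\frac{2-\gamma}{5/2-2\gamma}\ge\frac45,\qquad f(*)=\begin{cases}1/2&\text{under hypothesis }0,\\3/4&\text{otherwise.}\end{cases}$$

Let $\mathcal F=[0,1]^{\mathcal X}$. Let $\mathcal H$ consist of the $M+2$ teachers with $h(u_0)=0$ and $h(u_1)=1$ whose restriction to the cube is $0$, $1$ or some $\mathbf 1\{v_j=1\}$. Each level set of $f$ satisfies (4) with one of them:

- for $\mathcal X$, use $1$;
- for $\{1\}$ and $\emptyset$, use $0$;
- for $\{*,1\}$, use $0$ under hypothesis 0 and $\mathbf 1\{v_j=1\}$ under hypothesis $j$.

The coupling is therefore worst for its own regression function. Hence $f$ is minimax, so $f=f^\circ$, and the classes are well specified. By (5), any predictor $f'$ has squared-loss excess at least $(\gamma/5)(f'(*)-f^\circ(*))^2$.

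For one informative observation, the likelihood ratio of hypothesis $j$ to hypothesis 0 is $L_j=1+v_jS$. Here $S=0$ off the cube. On the cube, $S$ is a function of $X$ or of $Y$ alone, and it is independent of $v$ under hypothesis 0. Direct calculation gives

$$\mathbf E_0S^2\le\tfrac65\gamma^2,\qquad\mathbf E_0L_jL_l=1+\mathbf 1\{j=l\}\,\mathbf E_0S^2.$$

The $\chi^2$-divergence of the uniform mixture of alternatives from hypothesis 0 is thus at most $(e^{2N\gamma^2}-1)/M\le1$. Their total variation distance is at most $1/2$.

Under some hypothesis, any learner therefore misses $f^\circ(*)$ by at least $1/8$ with probability at least $1/4$. Its expected excess is at least $\gamma/1280$.

**The predictor term.** For binary classification on $d'\ge2$ points, every learner has expected excess zero-one risk at least $c\min\{1,\sqrt{d'/n}\}$ under some law of $(X',Y')$. This is Theorem 14.5 of Devroye et al. (1996), extended to small $n$ by monotonicity.

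Take $d'=\lfloor d/2\rfloor$ and an independent fair bit $Z$. Put $X=(X',Z)$ and $U=Y=Y'\oplus Z$. There is one coupling, and the $(U,Y)$-sample carries no information. The class of all predictors and the single teacher $h(u)=u$ are well specified.

The loss $\ell_{1/2}$ is half the zero-one loss. Any classifier of $Y$ gives a randomized classifier of $Y'$ with the same risk, so the lower bound transfers. ∎

## F Proof of Theorem 5.6

(a) Each $\widetilde B^s$ is a sum of two sample means. Their summands have ranges of length at most $|\lambda|$ and $2|\lambda|$. Four one-sided Hoeffding bounds and Lemma 4.1 give the coverage. The limit follows from the equality case of that lemma and the law of large numbers.

(b) We use a sample-and-resample argument of the kind in Barber (2020). Fix $\pi\in\Pi$, draw $L$ i.i.d. triples from it, and let $\pi_L$ be their empirical law. The mediator values are almost surely distinct. Under $\pi_L$, both $X$ and $Y$ are then functions of $U$, so (1) holds.

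Run the procedure on MU-data drawn from $\pi_L$, and call its output $(f,I)$. With probability at least $1-\delta$, the interval $I$ contains the $\pi_L$-risk of $f$.

The $n+n'$ sampled indices are distinct with probability at least $1-(n+n')^2/L$. Given distinct indices, the data have exactly the law of MU-data from $\pi$, and the unused triples are i.i.d. from $\pi$ and independent of $f$. The loss lies in $[0,|\lambda|]$. Chebyshev's inequality therefore shows that the $\pi_L$-risk of $f$ minus its $\pi$-risk tends to zero in probability as $L\to\infty$.

Consequently, for MU-data from $\pi$ and every $\epsilon>0$, the $\pi$-risk of $f$ lies within $\epsilon$ of $I$ with probability at least $1-\delta$. Since $I$ is closed, letting $\epsilon\downarrow0$ completes the proof. ∎
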